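\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\He}{\mathrm{He}}
\DeclareMathOperator{\Cov}{Cov}

\title{Arithmetic Traps in Optimal Transport ICA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal transport ICA extracts a source by maximizing the squared $L_2$-Wasserstein distance between a projection of the data and a standard Gaussian. For a discrete source this contrast has a kink at the true direction, which permits exact recovery. It also has kinks at mixtures where atoms collide. We ask how close to a typical direction such a kink can trap gradient ascent, and we determine the scale. Take $d$ i.i.d.\ lattice sources with all moments finite, whose first non-zero cumulant beyond the variance has order $r$. Put $\beta=r-2$ for odd $r$ and $\beta=r-5/2$ for even $r$. The contrast has at least $(cd^\beta)^d$ spurious strict local maxima, and the one nearest to a uniformly random direction lies at distance of exact order $d^{-\beta}$. Yet, with probability tending to one, a ball around the same direction that is smaller by only a polylogarithmic factor lies entirely in the basin of one true source. In particular, the basin fraction of the population contrast tends to one, whereas low-dimensional experiments had suggested that it vanishes. The contrast is not smoothed: we show that the ascent crosses its arithmetic resonances too quickly to be captured. The basin result also covers heterogeneous and non-lattice sources, and gives recovery from a single random start with polynomially many samples and steps.
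\end{abstract}

\section{Introduction}
Linear Independent Component Analysis (ICA) seeks independent sources $\Zb=(Z_1,\dots,Z_d)^\top$ given an invertible mixture $\mathbf X=\mathbf A\Zb$ \citep{comon}. After whitening, extracting one source means searching the unit sphere for a projection that is far from Gaussian. \citet{jha} and \citet{laplante} measure this by the distance $W_2$ to a standard normal variable $\Gamma$. The resulting method, OT-ICA, rests on the following fact.

\begin{theorem}[Subadditivity \citep{johnson,jha,laplante}]\label{th:sub}
Let the $Z_i$ be independent with mean zero and unit variance, and let $|a|=1$. Then
$W_2^2(a^\top\Zb,\Gamma)\le\sum_ia_i^2W_2^2(Z_i,\Gamma)$.
If at most one $Z_i$ is Gaussian, the inequality is strict unless $a$ is a signed basis vector.
\end{theorem}

This locates the global maximizers but does not say whether an ascent method finds them. The issue is sharpest for discrete sources. \citet{jha} prove that an atom produces a kink at the true direction. They also observe spurious local maxima, and report for $d\le10$ that the share of random starts reaching a source falls quickly with $d$. They conclude that random initialization succeeds with vanishing probability.

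The mechanism behind their kink is not confined to true directions. It operates whenever two values of $\Zb$ have the same projection, and for lattice sources there is a vast supply of such directions. We therefore ask: \emph{how close to a typical direction can a kink trap the ascent?}

\textbf{Related work.} For kurtosis, one-unit extraction has no spurious solutions \citep{delfosse}, and fourth-moment methods have finite-sample guarantees \citep{arora,auddy}. Other contrasts can have spurious optima \citep{wei}. Closest to our traps is the work of \citet{vrins}, who locate spurious entropy minima for nearly discrete sources at directions where atoms collide. Their dimension is fixed, and they do not determine a density scale or the basins. For the $W_2^2$ contrast, \citet{laplante} prove consistency of global empirical maximizers, and \citet{jha} analyze maximizers near a source. We know of no earlier guarantee for ascent on this contrast from a random start.

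Our proof borrows several ideas. The principle that the best initial coordinate wins is familiar from smooth problems on the sphere \citep{anandkumar,gilboa}. Generic weights are known to suppress lattice effects in the central limit theorem \citep{klartag,bobkov}. Our measure of arithmetic structure comes from Littlewood--Offord theory \citep{halasz,tao,rudelson}. These results concern fixed or independent random weights, whereas our weights evolve under a force that attracts them to arithmetic structure. The remedy resembles passage through resonance in averaging theory \citep{arnold}.

\textbf{Our contribution.} We identify a length $\rho_d$, given in \eqref{eq:rho}, that answers the question from both sides. For lattice sources there are at least $(c/\rho_d)^d$ traps, and the nearest one to a random direction is at distance of order $\rho_d$ (Theorem~\ref{th:traps}). Every start closer than $\rho_d/\log^Cd$ to that direction flows to a true source (Theorem~\ref{th:basin}). Hence the basin fraction tends to one, although a typical point of the basin is only $\rho_d^{1+o(1)}$ away from its complement (Corollary~\ref{cor:threshold}). The guarantee survives sampling and time discretization (Corollary~\ref{cor:sample}).

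\section{The Ascent Framework}

\textbf{Sources.} Fix a finite family $\mathcal F$ of laws with mean zero, unit variance and finite moments of all orders, not all Gaussian. Let $r\ge3$ be the least order beyond two at which a member of $\mathcal F$ has a non-zero cumulant. Fix such a member $\mu_*$ and a number $\theta>0$. For each $d$, the sources are independent with laws in $\mathcal F$, and the set $I$ of indices with law $\mu_*$ has at least $\theta d$ elements. Write $\kappa_{k,i}$ and $\kappa_{k,*}$ for the $k$-th cumulants of $Z_i$ and $\mu_*$, and define
\begin{equation}\label{eq:rho}
s_d=\sqrt d+\one\{r\text{ even}\}\Big|\sum_i\kappa_{r,i}\Big|,\qquad \rho_d=d^{3/2-r}s_d .
\end{equation}
Always $d^{2-r}\le\rho_d\le C/d$. For i.i.d.\ sources $\rho_d\asymp d^{-\beta}$, where $\beta=r-2$ for odd $r$ and $\beta=r-5/2$ for even $r$. Thus $\beta=1$ for Poisson sources and $\beta=3/2$ for symmetric binomial sources.

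Positive constants $c,C$ depend only on $\mathcal F$ and $\theta$ and may change from line to line. The dimension is always sufficiently large, and ``w.h.p.'' means with probability tending to one as $d\to\infty$. We work in source coordinates and realize a uniformly random direction as $\alpha=\xi/|\xi|$ with $\xi\sim\mathcal N(0,\mathbf I_d)$.

\textbf{Ascent directions.} Let $\Lambda(X)$ be the maximum of $\E[XG]$ over couplings of $X$ with a standard normal $G$. It is attained exactly when $G$ is \emph{comonotone} with $X$, that is, $X=F_X^{-1}(\Phi(G))$. With $S_a=a^\top\Zb$ and $\Lambda(a)=\Lambda(S_a)$, the contrast on the sphere is
\[
J(a)=W_2^2(S_a,\Gamma)=2-2\Lambda(a).
\]
The function $\Lambda$ is even. It is the support function of the compact convex set of all vectors $\E[\Zb G]$, which lies in the unit ball. Writing $\Pi_a=\mathbf I_d-aa^\top$, the generalized gradient of $J/2$ on the sphere is therefore
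\[
\Vc(a)=-\Pi_a\partial\Lambda(a)=\{-\Pi_a\E[\Zb G]:G\text{ standard normal, comonotone with }S_a\}.
\]
We call $a$ \emph{critical} if $0\in\Vc(a)$. Local maxima are critical. A \emph{trap} is a strict local maximum that is not a signed basis vector. For $v\in\Vc(b)$ the vector $\Lambda(b)b-v$ is a subgradient of $\Lambda$, which gives
\begin{equation}\label{eq:semi}
J(b')\le J(b)+2v^\top(b'-b)+|b'-b|^2\qquad\text{for all unit }b'.
\end{equation}

To accommodate numerical errors we use perturbed solutions, as in \citet{benaim}.

\begin{definition}
An \emph{$\eta$-path} is a locally absolutely continuous curve $a(t)$, $t\ge0$, on the sphere such that for almost every $t$ there are a unit vector $b$ and $v\in\Vc(b)$ with $|a(t)-b|\le\eta$ and $|\dot a(t)-v|\le\eta$. A $0$-path is a \emph{gradient flow}.
\end{definition}

The gradient flow exists from every start, as the radial projection and time change of the subgradient flow of the convex function $\Lambda$ \citep{brezis}. It is unique by \eqref{eq:semi} and Gr\"onwall's inequality.

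\section{Landscape Properties of the $W_2^2$ Contrast}

\textbf{Traps.} Suppose that every law in $\mathcal F$ is a lattice law. Let $h_i$ be the maximal span of $Z_i$, so that $Z_i$ takes values in a translate of $h_i\mathbb Z$. We round the random direction at resolution $M$ by setting
\[
\xi^M_i=\frac{\lfloor Mh_i\xi_i\rfloor}{Mh_i},\qquad \alpha^M=\frac{\xi^M}{|\xi^M|}.
\]
Then $|\alpha^M-\alpha|\le C/M$ w.h.p.

\begin{theorem}[Distance to the nearest trap]\label{th:traps}
Let all laws in $\mathcal F$ be lattice laws. There is a constant $M_0$, and for each $\delta>0$ a constant $c_\delta>0$, such that for large $d$:
\begin{enumerate}
\item[(i)] For each $M\in[M_0,c_\delta/\rho_d]$, the point $\alpha^M$ is a trap with probability at least $1-\delta$.
\item[(ii)] With probability at least $1-\delta$, no critical point lies within $c_\delta\rho_d$ of $\alpha$.
\item[(iii)] There are at least $(c/\rho_d)^d$ traps.
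\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:traps}.

\textit{Proof Sketch.} The projection on $\alpha^M$ lives on a lattice of spacing $h\asymp1/(M\sqrt d)$. Any tilt splits its atoms and lowers the contrast at a rate of order $h$. This competes with the slope of the smooth part of the contrast. The leading term of that part is $(\sum_i\kappa_{r,i}a_i^r)^2/(r\cdot r!)$, whose typical slope is $\rho_d/\sqrt d$. The kink wins when $M\rho_d$ is small.

\textbf{Basins.} Part (ii) says only that the ascent can begin to move. It must then travel a distance of order one through a region in which traps are typically $\rho_d$ away. The next result shows that this costs at most a logarithmic factor in the radius. It needs no lattice or smoothness assumption.

\begin{theorem}[Radius of the basin]\label{th:basin}
There are $c,C>0$ such that w.h.p.\ the following holds for a signed basis vector $\eb=\pm\eb_\ell$ determined by $\alpha$. Let $0\le\eta\le d^{-2r}$, and let $a(\cdot)$ be any $\eta$-path with
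\[
|a(0)-\alpha|\le\rho_d/\log^Cd .
\]
Then for all $t\ge t_d:=d^{r-2}\log^Cd$,
\[
|a(t)-\eb|\le e^{-c(t-t_d)}+C\sqrt\eta,\qquad\text{and}\qquad|a(t)-\eb|\le C\eta\ \text{ if $Z_\ell$ has an atom.}
\]
Moreover, $\|a(t)\|_\infty\le d^{-c}$ for $t\le d^{r-2}/\log^Cd$.
\end{theorem}

The proof is in Appendix~\ref{app:basin}.

\textit{Proof Sketch.} Without kinks, all small coordinates with the same law would be moved by one analytic map. Analytic images of $\xi$ have no arithmetic structure. A deviation $\delta$ from such an image admits kinks of strength about $\delta/\sqrt d$. Gr\"onwall's inequality would thus control the deviation only up to times of about $\sqrt d$, far short of $d^{r-2}$.

We instead compare two resonances of the path. If their frequencies and deviations are close, subtracting one from the other nearly cancels the deviation. What remains is an analytic image of $\xi$, and this forces the two resonances to be almost simultaneous. The total impulse of all kinks is then at most $\delta^2/\rho_d$ up to logarithms. This is smaller than $\delta$ precisely below the scale of Theorem~\ref{th:traps}.

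The flow from a trap is constant, so the two theorems combine as follows.

\begin{corollary}\label{cor:threshold}
Let the sources be i.i.d.\ and lattice, and let $\mathcal B_d$ be the set of directions whose gradient flow reaches a source in finite time. The uniform measure of $\mathcal B_d$ tends to one, and the distance from $\alpha$ to the rest of the sphere is $d^{-\beta+o_P(1)}$. If $M=d^\gamma$, then w.h.p.\ the flow from $\alpha^M$ never moves when $0<\gamma<\beta$, and recovers a source exactly when $\gamma>\beta$.
\end{corollary}

The rounding is done in source coordinates, so this threshold describes the geometry of the basin and not the floating-point precision of an implementation. The last claim of Theorem~\ref{th:basin} also shows that any fixed time budget for the flow gives a success probability tending to zero, even though the basin fills the sphere.

\section{Consequences for the OT-ICA Algorithm}
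Center and empirically whiten $N$ i.i.d.\ observations of $\mathbf X$. Draw $a_0$ uniformly from the sphere, independently of the data, and iterate
\begin{equation}\label{eq:alg}
g_k=\frac1N\sum_{j=1}^Nz_j\widetilde{\mathbf X}^{(j)},\qquad
a_{k+1}=\frac{a_k-\gamma\Pi_{a_k}g_k}{|a_k-\gamma\Pi_{a_k}g_k|}.
\end{equation}
Here $z_j=N\int_{(j-1)/N}^{j/N}\Phi^{-1}$, and $\widetilde{\mathbf X}^{(j)}$ are the whitened observations sorted by their projection on $a_k$, with ties broken arbitrarily. This is one-unit OT-ICA without dithering or restarts.

\begin{corollary}\label{cor:sample}
Let $N\ge d^{20r}$ and $\gamma=d^{-3r}$. W.h.p.\ there is a signed basis vector $\eb$ such that, for all $k\ge d^{4r}$, the vector of source coefficients of $a_k^\top\widetilde{\mathbf X}$ is within $Cd^{-r}$ of $\eb$.
\end{corollary}

The proof is in Appendix~\ref{app:sample}. We have not tried to optimize these exponents.

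\section{Conclusion}
For lattice sources, the kinks that make OT-ICA exact also create superexponentially many traps. Up to logarithms, one length $\rho_d$ gives both the distance from a typical direction to the nearest trap and the radius of the surrounding ball that flows to a source. Our statements are asymptotic. They do not conflict with the measurements of \citet{jha} at $d\le10$ and $N=10^4$, but they show that the trend seen there does not persist for the population contrast. We have not treated joint optimization over the orthogonal group, and the sample size needed for a random start to succeed remains open.

\newpage
\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

Throughout, $\eps=1/(200r)$. We write $A\lesssim B$ or $A=\widetilde O(B)$ for $|A|\le B\log^Cd$, while $\asymp$ hides only constants. A primed random variable is an independent copy, $\varphi=\Phi'$, and $\He_k$ are the monic Hermite polynomials. For unit $a$ put
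\[
\lambda_k(a)=\sum_i\kappa_{k,i}a_i^k,\qquad\nu(a)=|\lambda_r(a)|+\sum_i|a_i|^{r+1}.
\]
The $\lambda_k$ are the cumulants of $S_a$. For each fixed $k\ge3$ we have $\lambda_k=O(\nu)$, and $\nu\le C\|a\|_\infty$. In particular, each moment of $S_a$ is bounded uniformly in $a$ and $d$, and H\"older's inequality gives $\E|S_a|\ge c$.

\section{Expansion of the Ascent Direction}

Let $\chi_i$ and $\chi_*$ be the characteristic functions of $Z_i$ and $\mu_*$. For $x\in\R^d$ define $H(x)\ge0$ by
\[
H(x)^2=\sum_i\big(1-|\chi_i(x_i)|^2\big)=2\sum_i\E\sin^2\big(x_i(Z_i-Z_i')/2\big).
\]
The second form shows that $H(x\pm y)\le H(x)+H(y)$ and $H(x)\le|x|$. Setting coordinates to zero does not increase $H$. Furthermore, for a constant $x_0>0$,
\begin{equation}\label{eq:H}
|\E e^{\mathrm i x^\top\Zb}|\le e^{-H(x)^2/2},\qquad H(x)\ge|x|/2\ \text{ if }\|x\|_\infty\le x_0.
\end{equation}

\begin{definition}
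Let $d^\eps\le L\le d^{2r}$. A unit vector $a$ is \emph{$L$-non-resonant} if $\|a\|_\infty\le d^{-\eps}$ and $H(sa)\ge\log d$ for $d^{\eps/2}\le s\le L$.
\end{definition}
By \eqref{eq:H}, the bound $H(sa)\ge\log d$ then holds for all $2\log d\le s\le L$.

\begin{lemma}\label{lem:exp}
There are a constant $K\ge r$ and, for each unit $a$, a polynomial $\psi_a$ and numbers $c_r(a),\dots,c_K(a)$ with the following properties. Put $f(a)_i=\sum_{k=r}^Kc_k(a)\kappa_{k,i}a_i^{k-1}$.
\begin{enumerate}
\item[(i)] The map $f$ is $C$-Lipschitz and bounded by $C$, and
\[
c_r=\lambda_r/r!+O(\nu^2),\qquad c_k=O(\nu),\qquad-\Pi_a\E[\Zb\psi_a(S_a)]=\Pi_af(a).
\]
\item[(ii)] If $a$ is $L$-non-resonant, then $\|G-\psi_a(S_a)\|_{L^2}\le C/L$ for every standard normal $G$ comonotone with $S_a$. Consequently $|v-\Pi_af(a)|\le C/L$ for all $v\in\Vc(a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: Edgeworth expansion.} Let $a$ be $L$-non-resonant and $S=S_a$. Put $B=16r$ and fix an integer $m$ with $\eps(m-2)\ge B+1$. Let $V$ be independent of $S$ with density proportional to $|\hat g|^2$, where $g$ is a smooth even bump function on $[-1/2,1/2]$. Then $V$ is symmetric, has all moments, and its characteristic function vanishes outside $[-1,1]$.

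Let $\tilde S=S+V/L$ have distribution function $\tilde F$, variance $1+\gamma_2$ and higher cumulants $\gamma_k$. Then $\gamma_2=O(L^{-2})$ and $\gamma_k=\lambda_k+O(L^{-2})$ for $k\ge3$, so all of them are $O(d^{-\eps})$. Define
\[
w(z)=\sum_{k=2}^m\frac{\gamma_kz^k}{k!},\qquad\sum_{j=1}^m\frac{w(z)^j}{j!}=\sum_ku_kz^k,\qquad U=-\sum_ku_k\He_{k-1}.
\]
For $|t|\le2\log d$, Taylor expansion of the logarithm of each factor gives
\[
\log\E e^{\mathrm it\tilde S}=-t^2/2+w(\mathrm it)+O(d^{-\eps(m-1)}|t|^{m+1}).
\]
On this range $\E e^{\mathrm it\tilde S}$ thus differs by at most $|t|d^{-B-1}$ from $e^{-t^2/2}(1+\sum_ku_k(\mathrm it)^k)$, the Fourier--Stieltjes transform of $\Phi+\varphi U$. For $|t|>2\log d$, the first transform is at most $e^{-(\log d)^2/2}\one\{|t|\le L\}$ in modulus, and the second has a superpolynomially small integral. Fourier inversion yields
\begin{equation}\label{eq:edge}
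\sup_x|\tilde F(x)-\Phi(x)-\varphi(x)U(x)|\le d^{-B}.
\end{equation}

\textbf{Step 2: Normal scores.} Let $|x|\le\sqrt{B\log d}$. By \eqref{eq:edge}, $\tilde F(x)=\Phi(x)+\varphi(x)u$ with $u=U(x)+O(d^{-B/2})$ and $|u|\le d^{-\eps/2}$. The function $y(u)=\Phi^{-1}(\Phi(x)+\varphi(x)u)$ solves $y'=e^{(y^2-x^2)/2}$ with $y(0)=x$. Hence $0<y'\le2$ for $|u|\le d^{-\eps/2}$. Also $y^{(j)}=q_j(y)(y')^j$, where $q_1=1$ and $q_{j+1}(y)=q_j'(y)+jyq_j(y)$. Taylor's formula gives
\begin{equation}\label{eq:cf}
|\Phi^{-1}(\tilde F(x))-\tilde\psi(x)|\le d^{-B/3},\qquad\tilde\psi(x):=x+\sum_{j=1}^m\frac{q_j(x)U(x)^j}{j!}.
\end{equation}
The coefficients of $\tilde\psi$ are fixed polynomials in $(\gamma_2,\dots,\gamma_m)$. For every unit $a$, define $\psi_a$ by evaluating them at $(0,\lambda_3,\dots,\lambda_m)$ instead. In the present situation this changes them by $O(L^{-2})$.

\textbf{Step 3: Removing the smoothing.} Given $G$, put $S^*=\tilde F^{-1}(\Phi(G))$, so that $G=\Phi^{-1}(\tilde F(S^*))$. By \eqref{eq:edge}, the event $|S^*|>\sqrt{B\log d}$ has probability $O(d^{-B/2})$. Using fourth moments on this event and \eqref{eq:cf} off it, we get $\|G-\tilde\psi(S^*)\|_{L^2}\le Cd^{-B/8}\le C/L$.

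Both $S$ and $S^*$ are non-decreasing functions of $G$, so $\|S-S^*\|_{L^4}=W_4(S,\tilde S)\le C/L$. The polynomials have bounded degrees and coefficients, and all moments are bounded. Therefore $\|\tilde\psi(S^*)-\psi_a(S)\|_{L^2}\le C/L$. This proves the first claim of (ii). The second follows from (i) and Bessel's inequality.

\textbf{Step 4: The vector field.} For a polynomial $\psi$, the moment--cumulant recursion gives
\[
\E[Z_i\psi(S_a)]=\sum_{k\ge2}\frac{\kappa_{k,i}a_i^{k-1}}{(k-1)!}\E\psi^{(k-1)}(S_a).
\]
The term $k=2$ is removed by $\Pi_a$, and the terms $3\le k<r$ vanish. We may thus take $c_k=-\E\psi_a^{(k-1)}(S_a)/(k-1)!$. This is a fixed polynomial in finitely many $\lambda_j$, so $f$ is bounded and Lipschitz uniformly in $d$. Up to coefficients of size $O(\nu^2)$, the polynomial $\psi_a(x)$ equals $x-\sum_{j=3}^m\lambda_j\He_{j-1}(x)/j!$. The moments of $S_a$ and $\Gamma$ differ by $O(\nu)$, and $\E\,\He_{j-1}^{(k-1)}(\Gamma)=(k-1)!\,\one\{j=k\}$. The estimates on $c_k$ follow.
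\end{proof}

\section{Non-Resonance of Random Directions}

W.h.p.\ the vector $\xi$ satisfies
\begin{equation}\label{eq:typ}
\begin{gathered}
d/2\le|\xi|^2\le2d,\qquad\|\xi\|_\infty\le2\sqrt{\log d},\qquad\sum_i|\xi_i|^k\le Cd\quad(k\le2K),\\
\#\{i\in I:1/2\le|\xi_i|\le1\}\ge cd .
\end{gathered}
\end{equation}
We assume \eqref{eq:typ} from now on. The sum $\sum_i\kappa_{r,i}\xi_i^r$ has mean $\E[\Gamma^r]\sum_i\kappa_{r,i}$ and variance of order $d$, and it obeys Lyapunov's central limit theorem. So for each $\delta>0$ there is $C_\delta$ such that, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:size}
s_d/C_\delta\le\Big|\sum_i\kappa_{r,i}\xi_i^r\Big|\le C_\delta s_d .
\end{equation}

\begin{lemma}\label{lem:linear}
W.h.p., $H(s\xi)\ge c\sqrt d\min(1,s)$ for all $0\le s\le d^{2r}$. In the lattice case, w.h.p.\ $H(s\xi^M)\ge c\sqrt d\min(1,s)$ for all $0\le s\le\pi M$. The latter probability tends to one uniformly in $M\in[M_0,d^r]$.
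\end{lemma}

\begin{proof}
Choose $M_0\ge1$ so that $\|\xi^M-\xi\|_\infty\le1/4$. For $s\le x_0/2$, apply \eqref{eq:H} to the coordinates counted in \eqref{eq:typ}. For $s\ge x_0/2$ it suffices to show that each term of $H^2$ with $i\in I$ has expectation at least $c$. Indeed, Hoeffding's inequality then gives the claim on a grid of mesh $1/d$, and $H$ changes by $o(1)$ between grid points.

For $\xi$, the expectation is $1-\E e^{-s^2(Z_i-Z_i')^2/2}\ge c$.

For $\xi^M$, it is $\E[1-\cos(\vartheta kW)]$, where $\vartheta=s/M\le\pi$, $k=\lfloor Mh_i\xi_i\rfloor$ and $W=(Z_i-Z_i')/h_i$. As the span is maximal, finitely many atoms of $W$ have an integer combination equal to $1$. For one of these atoms $j$, the number $\vartheta j$ is therefore at distance at least $c_1/M$ from $2\pi\mathbb Z$. With $n=\lceil\pi M/c_1\rceil$, the Dirichlet kernel bound gives $|\sum_{|l|\le n}\cos(\vartheta jl)|\le n$. Hence $\sum_{|l|\le n}(1-\cos(\vartheta jl))\ge n$. Since $k$ takes each value in $[-n,n]$ with probability at least $c/M$, the expectation is at least $c$.
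\end{proof}

Along the flow we need a version that holds simultaneously for analytic images of $\xi$. Let $I_0=\{i\in I:|\xi_i|\le1\}$. For a function $P$, let $P(\xi)$ be the vector with entries $P(\xi_i)$ on $I_0$ and zero elsewhere. Put
\[
\|P\|=|P'(0)|+|P^{(r-1)}(0)|,\qquad\Theta=\frac{\sqrt d}{10\log^{4r}d}.
\]

\begin{lemma}\label{lem:analytic}
W.h.p.\ the following holds. If $P$ is holomorphic and bounded by $d^{3r}$ on $\{|z|<3\}$, is real on the real axis, and has $\|P\|\ge d^{\eps/4-1/2}$, then
\[
H(P(\xi))\ge10\,\Theta\min(1,\|P\|).
\]
\end{lemma}

\begin{proof}
Truncate the Taylor series of $P$ at degree $n=\lceil\log^2d\rceil$ and round its coefficients to multiples of $d^{-2}$. By Cauchy's estimates, the resulting polynomial $Q$ lies in a deterministic set of size $\exp(O(\log^3d))$ and is within $1/d$ of $P$ on $[-1,1]$. Thus $|H(P(\xi))-H(Q(\xi))|\le1$. Also $\|Q\|\ge\|P\|/2$.

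Fix such a $Q$ and let $m=\max_{[-1,1]}|Q'|$. Markov's inequality for polynomials gives $\|Q\|\le2n^{2r-4}m$ and $|Q''|\le n^2m$ on $[-1,1]$. So $|Q'|\ge m/2$ on a subinterval of length $1/(2n^2)$, whose image is an interval of length $l\ge m/(4n^2)$. With $W=Z_i-Z_i'$ for some $i\in I$, the average of $1-|\chi_*|^2$ over any interval of length $l$ is at least
\[
\E\Big[1-\Big|\frac{\sin(lW/2)}{lW/2}\Big|\Big]\ge c\min(1,l^2).
\]
A change of variables now shows, for $i\in I$, that
\[
\E\big[(1-|\chi_*(Q(\xi_i))|^2)\one\{|\xi_i|\le1\}\big]\ge c\,\frac lm\min(1,l^2)\ge c\,n^{2-4r}\min(1,\|Q\|^2).
\]
So $H(Q(\xi))^2$ is a sum of independent $[0,1]$-valued variables with mean at least $cdn^{2-4r}\min(1,\|Q\|^2)\ge d^{\eps/3}$. By Chernoff's bound it falls below half its mean with probability at most $\exp(-d^{\eps/3}/8)$. A union bound over $Q$ finishes the proof, because $n^{2r-1}=o(\log^{4r}d)$.
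\end{proof}

\section{Proof of Theorem~\ref{th:traps}: Distance to the Nearest Trap}\label{app:traps}

We will use the classical Gini identity: for $U$ uniform on $(0,1)$,
\begin{equation}\label{eq:gini}
\Cov(Y,U)\le\tfrac14\E|Y-Y'|,\quad\text{with equality if }Y=F_Y^{-1}(U).
\end{equation}
The next lemma extends the tie-breaking argument of \citet{jha} to a perturbation that need not be independent of the projection.

\begin{lemma}\label{lem:tie}
Let $S,Y$ be square integrable, $p(x)=\mathbb P(S=x)$ and $\bar Y=\E[Y\mid S]$. There is a standard normal $G$, comonotone with $S$, such that
\[
\E[YG]\ge\E[\bar YG]+\tfrac12\E\big[p(S)|Y-\bar Y|\big].
\]
\end{lemma}

\begin{proof}
Conditionally on $S$, let $U$ be uniform and comonotone with $Y$. Then $G=\Phi^{-1}(F_S(S-)+p(S)U)$ is standard normal and comonotone with $S$. Given $S$, the variable $G-2p(S)U$ is non-decreasing in $U$, because $(\Phi^{-1})'\ge\sqrt{2\pi}$. Thus $\Cov(Y,G\mid S)\ge2p(S)\Cov(Y,U\mid S)$. Now apply \eqref{eq:gini} and Jensen's inequality conditionally on $S$.
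\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:traps}]
We work on the events of \eqref{eq:size} and Lemma~\ref{lem:linear}. In Steps 1--3, let $b=\alpha^M$, $S=S_b$ and $h=1/(M|\xi^M|)\asymp1/(M\sqrt d)$. Then $S$ takes values in a translate of $h\mathbb Z$, and $b$ is $(\pi/h)$-non-resonant. Let $w\perp b$ be a unit vector and $Y=S_w$. All estimates are uniform in $w$.

\textbf{Step 1: The smooth slope.} From $\|\xi^M-\xi\|_\infty\le C/M$, \eqref{eq:typ} and \eqref{eq:size} we get $\nu(b)\le Cd^{-r/2}(C_\delta s_d+d/M)$. Hence
\begin{equation}\label{eq:slope}
|f(b)|\le C\nu(b)d^{1-r/2}\le(C_\delta'M\rho_d+o(1))\,h .
\end{equation}

\textbf{Step 2: The conditional mean is small.} Put $q(x)=\E[Y\one\{S=x\}]$. By Parseval's identity,
\[
\sum_xq(x)^2=\frac h{2\pi}\int_{-\pi/h}^{\pi/h}\Big|\sum_jw_j\chi_j'(tb_j)\prod_{k\ne j}\chi_k(tb_k)\Big|^2dt .
\]
For $|t|\le2\log d$, we use $\chi_j'(u)/\chi_j(u)=-u+O(u^2)$ and $w\perp b$ to bound the inner sum by $Ct^2\|b\|_\infty$. For the remaining $t$, non-resonance bounds it by $\sqrt d\,e^{(1-\log^2d)/2}$. Thus $\sum_xq(x)^2=o(h)$. For every fixed $A>0$,
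\[
\E|\bar Y|=\sum_x|q(x)|\le\Big((2A/h+1)\sum_xq(x)^2\Big)^{1/2}+\E[|Y|\one\{|S|>A\}]\le o(1)+1/A .
\]
So $\E|\bar Y|=o(1)$. Since $\E\bar Y^4\le C$, also $\|\bar Y\|_{L^2}=o(1)$.

\textbf{Step 3: Proof of (i).} For $A,\gamma>0$ we have $\mathbb P(p(S)<\gamma h)\le(2A+h)\gamma+A^{-2}$. By Cauchy--Schwarz,
\[
\E[p(S)|Y-\bar Y|]\ge\gamma h\big(\E|Y-\bar Y|-\mathbb P(p(S)<\gamma h)^{1/2}\big).
\]
Since $\E|Y-\bar Y|\ge c$, suitable constants $A,\gamma$ make this at least $2c_1h$, with $c_1$ independent of $\delta$. Take $G$ from Lemma~\ref{lem:tie}. By Lemma~\ref{lem:exp} and Step 2,
\[
\E[\bar YG]=\E[Y\psi_b(S)]+\E[\bar Y(G-\psi_b(S))]=-w^\top f(b)+o(h).
\]
If $M\rho_d\le c_\delta$ with $c_\delta$ small, then \eqref{eq:slope} gives $\E[YG]\ge c_1h/2$. For $0<\vartheta\le ch$ it follows that
\[
\Lambda(b\cos\vartheta+w\sin\vartheta)\ge\Lambda(b)\cos\vartheta+\tfrac12c_1h\sin\vartheta>\Lambda(b).
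\]
So $b$ is a strict local maximum of $J$. It is a trap because $\|b\|_\infty=o(1)$.

\textbf{Step 4: Proof of (ii).} Now let $b$ be any unit vector with $|b-\alpha|\le\rho:=c_\delta\rho_d$, where $c_\delta\le1$. Then $|\xi|b$ is within $Cd^{-1/2}$ of $\xi$. By \eqref{eq:typ} and \eqref{eq:size}, the numbers $|\lambda_r(b)|$, $\nu(b)$ and hence $|c_r(b)|$ are all of order $s_dd^{-r/2}$, with constants depending on $\delta$. Consequently
\[
f(b)=c_r(b)|\xi|^{1-r}\big((\kappa_{r,i}\xi_i^{r-1})_i+o(\sqrt d)\big).
\]
The functions $x$ and $x^{r-1}$ are linearly independent. So the law of large numbers on $I$ shows that, w.h.p., $(\kappa_{r,i}\xi_i^{r-1})_i$ is at distance at least $c\sqrt d$ from $\R\xi$. Thus $|\Pi_bf(b)|\ge c_\delta'\rho_d/\sqrt d$, where $c'_\delta$ does not depend on the choice of $c_\delta$.

Lemma~\ref{lem:linear} gives $H(sb)\ge c\min(s,\sqrt d)-s\rho$ for $s\le d^{2r}$, so $b$ is $(c\sqrt d/\rho)$-non-resonant. By Lemma~\ref{lem:exp}, every $v\in\Vc(b)$ satisfies $|v|\ge(c'_\delta-Cc_\delta)\rho_d/\sqrt d$. This is positive for small $c_\delta$.

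\textbf{Step 5: Proof of (iii).} Take $\delta=1/4$ and $M=c_\delta/\rho_d$. With probability at least $1/2$, the point $\alpha^M$ is a trap and $|\xi^M|\le2\sqrt d$. Each value of $\xi^M$ has probability at most $(C/M)^d$, and a ray contains at most $CM\sqrt d$ values of norm at most $2\sqrt d$. So there are at least $(M/C)^d/(2CM\sqrt d)\ge(c/\rho_d)^d$ traps.
\end{proof}

\section{Proof of Theorem~\ref{th:basin}: Radius of the Basin}\label{app:basin}

We first identify the source that is selected. We then follow the path in three stages: until one coordinate reaches $d^{-2\eps}$, from there to a fixed neighborhood of the source, and inside that neighborhood. Arithmetic matters only in the first stage.

\subsection{The selected source}
Let $\varsigma$ be the sign of $\sum_i\kappa_{r,i}\xi_i^r$. Put $\bar\kappa_i=\varsigma\kappa_{r,i}$ and $m_i=\bar\kappa_i\xi_i^{r-2}$, and let $\ell$ maximize $m_i$.

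\begin{lemma}\label{lem:winner}
W.h.p., $\sum_i\bar\kappa_i\xi_i^r\ge s_d/\log d$, $m_\ell\ge c(\log d)^{(r-2)/2}$, and $m_i\le(1-\log^{-2}d)m_\ell$ for all $i\ne\ell$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:size}.

A deterministic set of $cd$ indices w.h.p.\ contains coordinates of both signs with $|\xi_i|\ge\sqrt{\log d}$. Applied to $I$, this gives the second claim if $r$ is odd or $\varsigma\kappa_{r,*}>0$. Otherwise $I$ contributes at most $-cd$ to the positive sum $\sum_i\bar\kappa_i\xi_i^r$. By Cauchy--Schwarz and \eqref{eq:typ}, the set $\{i:\bar\kappa_i>0\}$ then has at least $cd$ elements. It is one of two deterministic sets, so the same argument applies.

For the third claim, treat each of the two values of $\varsigma$ as fixed, and condition on $(\xi_i)_{i\ne j}$. The event that $m_j$ is the positive maximum has the form $|\xi_j|>u$, possibly with a prescribed sign. A failure of the gap, together with \eqref{eq:typ}, forces $u\le2\sqrt{\log d}$ and $|\xi_j|\le u(1+2\log^{-2}d)$. The Gaussian hazard rate at $x\ge0$ is at most $1+x$. So the probability of a failure with maximizer $j$ is at most $C/\log d$ times the probability that $j$ is the maximizer. Summing over $j$ gives $O(1/\log d)$.
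\end{proof}

From now on we assume the conclusions of Lemmas~\ref{lem:analytic} and~\ref{lem:winner}. The rest of the argument is deterministic. Note that $\kappa_{r,\ell}\ne0$.

\subsection{Passage through the resonances}

\begin{proposition}\label{prop:escape}
There is $C_1\ge1$ with the following property. Let $a(\cdot)$ be a $d^{-2r}$-path with $|a(0)-\alpha|\le\rho_d/\log^{C_1}d$. There is a time $T$ with $d^{r-2}\lesssim T\lesssim d^{r-2}$ such that $\|a(t)\|_\infty\le d^{-2\eps}$ on $[0,T]$ and
\[
a_\ell(T)=\operatorname{sgn}(\xi_\ell)\,d^{-2\eps},\qquad\max_{i\ne\ell}|a_i(T)|\lesssim d^{-1/2}.
\]
\end{proposition}

\begin{proof}
Define the error $\zeta=\dot a-\Pi_af(a)$ and rescale the path by
\[
R(t)=|\xi|\exp\int_0^ta^\top f(a),\qquad y=Ra,\qquad\text{so that}\quad\dot y=Rf(a)+R\zeta .
\]
Put $D=2\sqrt d\,\rho_d/\log^{C_1}d$. Then $|y(0)-\xi|\le D\le d^{-1/2}$. No implied constant or logarithmic power below depends on $C_1$. Let $T$ be the supremum of the times up to which
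\begin{equation}\label{eq:boot}
\|a\|_\infty\le d^{-2\eps},\qquad\varsigma\lambda_r(a)\ge d^{-\eps}\sum_i|a_i|^{r+1},\qquad\int_0^tR|\zeta|\le D .
\end{equation}
By \eqref{eq:typ} and Lemma~\ref{lem:winner}, all three conditions are strict at $t=0$. We work at times $t\le T$ and show that the last two remain strict.

\textbf{Step 1: Only one coordinate grows.} By \eqref{eq:boot}, $\nu\le Cd^{-2\eps}$ and $\nu\le2d^\eps|\lambda_r|$. Lemma~\ref{lem:exp} then gives $\varsigma c_r\asymp|\lambda_r|$ and $|c_k|\le Cd^\eps|c_r|$. With the clock $\tau(t)=\int_0^t|c_r|R^{2-r}$ we obtain
\begin{equation}\label{eq:ode}
\dot y_i=\dot\tau\,y_i^{r-1}\big(\bar\kappa_i+O(d^{-\eps})\big)+R\zeta_i .
\end{equation}
Let $\tau_*=1/((r-2)m_\ell)$, so that $\tau_*=o(1)$ and $\tau_*\gtrsim1$. Suppose $|\xi_i|>1$. As long as $|y_i|\ge1/2$, we can integrate the equation for $y_i^{2-r}$. Since $|\xi_i|^{r-2}\le Cm_\ell\lesssim1$, this gives
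\begin{equation}\label{eq:solve}
\Big(\frac{\xi_i}{y_i}\Big)^{r-2}=1-\frac\tau{\tau_*}\Big(\frac{m_i}{m_\ell}+O(d^{-\eps})\Big)+O(d^{-\eps}).
\end{equation}
For $i=\ell$ this shows that $y_\ell/\xi_\ell\ge1/2$ throughout. Positivity of the left side then gives $\tau\le(1+O(d^{-\eps}))\tau_*=o(1)$.

By \eqref{eq:ode}, a coordinate can therefore move only by $o(1)$ while it lies in $[-2,2]$. Hence $y_i=\xi_i+o(1)$ when $|\xi_i|\le1$, and \eqref{eq:solve} holds throughout when $|\xi_i|>1$. For $i\ne\ell$ its right side is at least $\frac12\log^{-2}d$. Using $R=|y|$, \eqref{eq:typ} and $|y_\ell|\le d^{-2\eps}R$, we conclude that
\begin{equation}\label{eq:rest}
\max_{i\ne\ell}|y_i|\le\log^3d,\qquad c\sqrt d\le R\lesssim\sqrt d .
\end{equation}

\textbf{Step 2: The clock does not stall.} Let $\Xi=\sum_{i\ne\ell}\bar\kappa_iy_i^r$. Each $\bar\kappa_i$ is zero or bounded away from zero. So the first term in \eqref{eq:ode} contributes non-negatively to $\dot\Xi$ for every $i$. Keeping the indices counted in \eqref{eq:typ} gives
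\begin{equation}\label{eq:Xi}
\dot\Xi\ge cd\,\dot\tau-\widetilde O(\sqrt d)\,R|\zeta| .
\end{equation}
Since $\Xi(0)\ge s_d/\log d-\widetilde O(1)$ and $\sqrt d\,D\le1$, we get $\Xi\ge s_d/(2\log d)$ throughout. Now
\[
\varsigma R^r\lambda_r(a)=\Xi+|\bar\kappa_\ell||y_\ell|^r,\qquad R^r\sum_i|a_i|^{r+1}\le\widetilde O(\sqrt d)+|y_\ell|^r ,
\]
so the second condition in \eqref{eq:boot} is strict. Moreover,
\begin{equation}\label{eq:speed}
\dot\tau\asymp R^{2-2r}\big(\Xi+|y_\ell|^r\big)\gtrsim d^{1-r}\,\Xi\gtrsim\rho_d/\sqrt d .
\end{equation}
Divide \eqref{eq:Xi} by $\Xi$ and integrate. As $1\le\Xi\lesssim d$, this gives $T\lesssim d^{r-2}$.

\textbf{Step 3: An analytic model for the bulk.} For complex $|z|<3$, let $w_t(z)$ solve
\[
\partial_tw=\sum_{k=r}^Kc_k(a(t))R(t)^{2-k}\kappa_{k,*}w^{k-1},\qquad w_0(z)=z .
\]
On $|w|\le4$, the right side and its derivative in $w$ are $O(\dot\tau)$. Since $\tau=o(1)$, the solution exists on $[0,T]$ and is bounded by $4$. It is holomorphic in $z$ and real for real $z$. Comparing Taylor coefficients gives
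\begin{equation}\label{eq:jet}
w_t(z)=z+\varsigma\kappa_{r,*}\tau(t)z^{r-1}+O(z^r).
\end{equation}
Let $E(t)$ have entries $y_i(t)-w_t(\xi_i)$ on $I_0$ and zero elsewhere. For $i\in I_0$, the coordinate $y_i$ solves the same equation with the extra term $R\zeta_i$. Hence $|\dot E|\le C\dot\tau|E|+R|\zeta|$, and Gr\"onwall's inequality gives
\begin{equation}\label{eq:dev}
|E(t)|\le3D,\qquad\int_0^T|\dot E|\le2D .
\end{equation}

\textbf{Step 4: Resonances are brief.} Call $(u,t)$ a \emph{resonance} if $u\ge d^{\eps/4-1/2}$ and $H(uy(t))\le2\log d$. Put $u_0=\Theta/D$. There is no resonance with $u\le u_0$. Indeed, Lemma~\ref{lem:analytic} with $P=uw_t$ gives
\[
H(uy(t))\ge10\,\Theta\min(1,u)-3uD\ge7\,\Theta\min(1,u)>2\log d .
\]

Next fix $U\in[u_0,d^{2r}]$ and let $n=\lceil U/u_0\rceil$. Split $[U,2U]$ into $n$ intervals of length at most $u_0$. By \eqref{eq:dev} we can also split $[0,T]$ into $n$ intervals, on each of which the curve $E$ has length at most $2D/n\le2\Theta/U$. Let $(u,t)$ and $(u',t')$ be resonances in the same one of the $n^2$ cells. Then
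\[
|uE(t)-u'E(t')|\le3Du_0+2U\cdot2\Theta/U=7\,\Theta .
\]
By subadditivity of $H$, the function $P=uw_t-u'w_{t'}$ satisfies
\[
H(P(\xi))\le4\log d+7\,\Theta<10\,\Theta.
\]
Lemma~\ref{lem:analytic} forces $\|P\|<1$. By \eqref{eq:jet}, this implies $|u-u'|<1$ and $|u\tau(t)-u'\tau(t')|\le C$. So $|\tau(t)-\tau(t')|\le C/U$, and \eqref{eq:speed} gives $|t-t'|\lesssim\sqrt d/(\rho_dU)$. Summing over the cells, the set $\mathcal T_U$ of times having a resonance with $u\in[U,2U]$ has measure
\begin{equation}\label{eq:meas}
|\mathcal T_U|\lesssim\frac{U\sqrt d}{u_0^2\,\rho_d}.
\end{equation}

\textbf{Step 5: The total impulse.} Suppose that at time $t$ there is no resonance with $u<U$, where $U\ge u_0$. The vector $b$ in the definition of the path is within $d^{-2r}$ of $a=y/R$. By \eqref{eq:rest} it is $L$-non-resonant with $L=\min(RU/2,d^{2r})$. Lemma~\ref{lem:exp} then gives
\[
R|\zeta|\le C/U+CRd^{-2r}.
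\]
Classify each time by the dyadic block $[U,2U)$, $U=2^ju_0\le d^{2r}$, that contains its least resonant frequency. If there is no such block, use the last bound with $U=d^{2r}$. There are $O(\log d)$ blocks, so \eqref{eq:meas} yields
\[
\int_0^TR|\zeta|\lesssim\frac{\sqrt d}{u_0^2\,\rho_d}+Td^{1/2-2r}
\lesssim\frac{D^2}{\sqrt d\,\rho_d}+d^{-r}=\frac{2D}{\log^{C_1}d}+d^{-r}.
\]
We have $D\ge d^{5/2-r}/\log^{C_1}d$. So for a large enough constant $C_1$, the integral is at most $D/2$. The third condition in \eqref{eq:boot} is therefore strict.

\textbf{Step 6: The exit.} Since $T$ is finite, the first condition must be an equality at $T$. By \eqref{eq:rest}, it is attained at coordinate $\ell$, and the other coordinates are $\widetilde O(d^{-1/2})$. The sign of $y_\ell$ has not changed. Finally, while $\tau\le\tau_*/2$ we have $|y_\ell|\lesssim1$ by \eqref{eq:solve}, so the exit has not occurred and $\dot\tau\lesssim d^{2-r}$ by \eqref{eq:speed}. Hence $T\gtrsim d^{r-2}$.
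\end{proof}

\subsection{A neighborhood of the source}

Since $\Lambda$ is even, we may assume $\xi_\ell>0$. We write a unit vector with positive $\ell$-th coordinate as $u\eb_\ell+\sigma n$, where $u>0$, $\sigma=\sqrt{1-u^2}$, and $n\perp\eb_\ell$ is a unit vector.

\begin{lemma}\label{lem:local}
There are constants $c>0$ and $\sigma_0\in(0,1/4)$ such that, for $b=u\eb_\ell+\sigma n$ with $\sigma\le2\sigma_0$, every $v\in\Vc(b)$ satisfies $v_\ell\ge c\sigma^2$. If $Z_\ell$ has an atom, then $v_\ell\ge c\sigma$.
\end{lemma}

\begin{proof}
The case $\sigma=0$ is trivial. Put $X=Z_\ell$, $Y=S_n$ and $s=\sigma/u$. Since $X$ is not Gaussian, $T_\ell:=\Lambda(X)<1$. Let $G$ be the normal variable, comonotone with $S=X+sY$, that defines $v$. Then
\begin{equation}\label{eq:vl}
v_\ell=u\sigma\E[YG]-\sigma^2\E[XG]\ge\sigma^2\big(\E[YG]/s-T_\ell\big).
\end{equation}

\textbf{Case 1: $X$ has an atom.} By Lemma~\ref{lem:tie} and independence, some $G_0$ comonotone with $X$ has $\E[YG_0]\ge c$. Thus $T_\ell+s\E[YG]\ge\E[SG]\ge\E[SG_0]\ge T_\ell+cs$. So $\E[YG]\ge c$, and \eqref{eq:vl} gives the claim.

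In the other two cases it suffices to prove $\liminf\E[YG]/s\ge1$ along every sequence with $s\to0$, in which $Y$ may vary among standardized variables independent of $X$ with $\E Y^4\le C$. Now $G=\psi_s(S)$ with $\psi_s=\Phi^{-1}\circ F_S$, and
\begin{equation}\label{eq:sym}
\E[YG]=\E\big[(Y-Y')_+\big(\psi_s(X+sY)-\psi_s(X+sY')\big)\big].
\end{equation}

\textbf{Case 2: $X$ has a density $p$.} Let $Y^*$ be independent of $X$ with density $y\mapsto\E[(Y-Y')\one\{Y'<y<Y\}]$. This is the zero-bias law of \citet{reinert}, and $\E|Y^*|\le C$. Let $p_s$ and $p_s^*$ be the densities of $X+sY$ and $X+sY^*$. By \eqref{eq:sym} and Tonelli's theorem,
\[
\E[YG]/s=\E\psi_s'(X+sY^*)=\int_{\{0<F_S<1\}}\frac{p_s\,p_s^*}{\varphi(\psi_s)}.
\]
Both densities tend to $p$ in $L^1$, and $\psi_s\to\psi_0=\Phi^{-1}\circ F_X$ pointwise. Apply Fatou's lemma along subsequences and then Cauchy--Schwarz, the latter as in the curvature bound of \citet{jha}. The lower limit is at least
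\[
\int_{\{0<F_X<1\}}\frac{p^2}{\varphi(\psi_0)}\ge\Big(\int\varphi(\psi_0)\Big)^{-1}=\frac1{T_\ell}>1 .
\]
Here we used $T_\ell=\int\E[\psi_0(X)\one\{X>x\}]\,dx=\int\varphi(\psi_0(x))\,dx$.

\textbf{Case 3: $X$ has neither an atom nor a density.} Then $\chi_\ell\notin L^2$. Put $U=\Phi(G)$. Formula \eqref{eq:sym}, its analogue for $U$, and $(\Phi^{-1})'\ge1$ give $\E[YG]\ge\E[YU]$. By \eqref{eq:gini} and the identity $\E|W|=\pi^{-1}\int(1-\E\cos tW)t^{-2}dt$,
\[
4s\,\E[YU]\ge\E|S-S'|-\E|X-X'|
=\frac1\pi\int|\chi_\ell(t)|^2\,\frac{1-|\E e^{\mathrm istY}|^2}{t^2}\,dt
\ge cs^2\int_{|t|\le c/s}|\chi_\ell|^2 .
\]
So $\E[YG]/s\to\infty$.
\end{proof}

\subsection{Conclusion of the proof}

We need one continuity estimate. Let $X_1,X_2$ have second moments at most $2$, and realize both as non-decreasing functions of one standard normal $G$. H\"older's inequality and interpolation between $L^1$ and $L^2$ give
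\begin{equation}\label{eq:holder}
|\Lambda(X_1)-\Lambda(X_2)|\le\|X_1-X_2\|_{L^{12/11}}\|G\|_{L^{12}}\le C\,W_1(X_1,X_2)^{5/6}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:basin}]
The last claim of the theorem is contained in Proposition~\ref{prop:escape}. We continue the path from the time $T$ given there.

\textbf{Step 1: A one-dimensional profile.} Let $j(u)=W_2^2(uZ_\ell+\sqrt{1-u^2}\,\Gamma',\Gamma)$. Theorem~\ref{th:sub}, applied with one Gaussian summand, shows that $j(u)/u^2$ is non-decreasing. Since $\kappa_{r,\ell}\ne0$, for small $u$ the two characteristic functions differ at the point $1$ by at least $cu^r$. This difference is at most $\sqrt{j(u)}$. Hence $j(u)\ge cu^{2r}$ on $(0,1]$, and
\begin{equation}\label{eq:profile}
j(u+h)-j(u)\ge2hj(u)/u\ge chu^{2r-1}\qquad(0<u<u+h\le1).
\end{equation}
Now fix $h=d^{-5/28}$. The mean central limit theorem states that $W_1(S_n,\Gamma)\le\sum_i|n_i|^3\E|Z_i|^3$ \citep{goldstein}. With \eqref{eq:holder}, it gives
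\begin{equation}\label{eq:approx}
|J(u\eb_\ell+\sigma n)-j(u)|\le C\|n\|_3^{5/2}\le Ch^2\qquad\text{if }\|n\|_3\le3d^{-1/7}.
\end{equation}

\textbf{Step 2: From values to velocities.} Let $b=u\eb_\ell+\sigma n$ with $u\ge d^{-2\eps}/2$, $\sigma\ge\sigma_0/2$ and $\|n\|_3\le2d^{-1/7}$. Let $v\in\Vc(b)$, so that $|v|\le1$.

For a unit vector $w\perp\eb_\ell,n$, apply \eqref{eq:semi} and \eqref{eq:approx} with $b'=u\eb_\ell+\sigma(n\cos h\pm w\sin h)$. This gives $|v^\top w|\le Ch$.

Next take $b'=(u+h)\eb_\ell+\sqrt{1-(u+h)^2}\,n$. Since $v\perp b$, we have $v^\top(b'-b)=hv_\ell/\sigma^2+O(h^2)$. So \eqref{eq:semi}, \eqref{eq:profile} and \eqref{eq:approx} give $v_\ell\ge cu^{2r-1}-Ch\ge cd^{-1/50}$.

\textbf{Step 3: Reaching the neighborhood.} Decompose $a(t)$ in the same way. At time $T$ we have $u=d^{-2\eps}$ and $\|n\|_3\lesssim d^{-1/6}$. As long as $\sigma\ge\sigma_0$ and $\|n\|_3\le d^{-1/7}$, Step 2 gives $\dot u\ge cd^{-1/50}$ and $|\dot n|\le Ch$. This can last for a time of at most $Cd^{1/50}$, during which $n$ moves by $O(d^{1/50}h)=o(d^{-1/7})$. The bound on $\|n\|_3$ thus persists, and $\sigma$ reaches $\sigma_0$ by time $T+Cd^{1/50}\lesssim d^{r-2}$.

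\textbf{Step 4: Convergence.} Let $q=|a-\eb_\ell|$, so that $q^2=2-2a_\ell$ and $\sigma\le q\le\sqrt2\,\sigma$. While $q\le\frac32\sigma_0$, Lemma~\ref{lem:local} gives
\[
\tfrac d{dt}q^2\le-cq^2+C\eta,\qquad\text{and}\qquad\tfrac d{dt}q^2\le-cq+C\eta\ \text{ if $Z_\ell$ has an atom.}
\]
So the path never leaves this neighborhood, and the first inequality gives the general bound. In the atomic case, $q$ decreases at a rate of at least $c/4$ while $q>2C\eta/c$. It therefore reaches that level in bounded time and does not exceed it again.
\end{proof}

\section{Proof of Corollary~\ref{cor:sample}: Finite Samples}\label{app:sample}

\begin{proof}
\textbf{Step 1: Uniform approximation.} The whitened observations are $\mathbf O\hat\Sigma^{-1/2}(\Zb^j-\bar\Zb)$, where $\hat\Sigma$ is the empirical covariance of the sources and $\mathbf O$ is orthogonal. After rotation by $\mathbf O^\top$, the start is still uniform. Let $\hat\Lambda(a)$ be the value of $\Lambda$ at the empirical law of $a^\top\hat\Sigma^{-1/2}(\Zb^j-\bar\Zb)$. By the rearrangement inequality, $\hat\Lambda$ is a maximum of linear functions and $g_k\in\partial\hat\Lambda(a_k)$. Also $|g_k|\le1$.

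Half-spaces have VC dimension $d+1$. So the empirical distribution functions of all $S_a$ are uniformly within $O_P(\sqrt{d/N})$ of the true ones \citep[Theorem~8.3.23]{vershynin}. The empirical mean and second-moment matrix have errors $O_P(d/\sqrt N)$. Bounding the tails by Chebyshev's inequality gives a $W_1$ error of $O_P((d/N)^{1/4})$, uniformly over unit $a$. Centering and whitening add $O_P(d/\sqrt N)$. By \eqref{eq:holder} and $N\ge d^{20r}$,
\[
\Delta:=\sup_{|a|=1}|\hat\Lambda(a)-\Lambda(a)|=O_P\big((d/N)^{5/24}\big)=o_P(d^{-4r}).
\]

\textbf{Step 2: The iterates lie on a path.} We use the standard proximal argument. Let $x$ minimize $\Lambda(x)-g_k^\top x+\frac12|x-a_k|^2$. Then $g_k-(x-a_k)\in\partial\Lambda(x)$. Comparing the values at $x$ and $a_k$ gives $\frac12|x-a_k|^2\le\Delta(1+|x|)$, so $|x-a_k|\le3\sqrt\Delta$. Thus $b=x/|x|$ is within $C\sqrt\Delta$ of $a_k$, and $-\Pi_{a_k}g_k$ is within $C\sqrt\Delta$ of $\Vc(b)$.

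Interpolate \eqref{eq:alg} by letting the step size run from $0$ to $\gamma$. The resulting curve passes through $a_k$ at time $k\gamma$, and its velocity on the next step is $-\Pi_{a_k}g_k+O(\gamma)$. It is an $\eta$-path with $\eta=C(\gamma+\sqrt\Delta)$, which is at most $d^{-2r}$ w.h.p. Apply Theorem~\ref{th:basin} at the times $k\gamma\ge d^r$. Passing to source coefficients multiplies by $\hat\Sigma^{-1/2}=\mathbf I_d+O_P(d/\sqrt N)$, which preserves the bound.
\end{proof}

\end{document}
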